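# Online Convex Reinforcement Learning from One Bit per Episode

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider concave utility reinforcement learning (CURL) with adversarial objectives, unknown transitions and bandit feedback. Moreno et al. (2025) obtained $T^{3/4}$ regret over $T$ episodes, using observed trajectories, Lipschitz objectives and transition probabilities of at least $\epsilon$. We show that $\sqrt T$ regret is possible without observing a single state. One bit per episode gives regret $\tilde O(\mathrm{poly}(d)\,C\sqrt T)$ for all bounded convex objectives, where $d$ is the size of the MDP and $C\le 1/\epsilon$ is its distribution mismatch coefficient. When trajectories are observed, we need no assumption on the MDP and obtain $\tilde O(\mathrm{poly}(d)(\sqrt T+L))$ for bounded $L$-Lipschitz objectives. Lower bounds show that the dependence on $C$, $L$ and $T$ is optimal among bounds polynomial in $d$. The main tool is an exploration theorem for functions that are convex in different, unknown coordinate systems. Our algorithm is explicit but not computationally efficient.

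## 1 Introduction

An episodic Markov decision process (MDP) with $S$ states, $A$ actions, horizon $N$ and transition kernel $p$ maps each policy $\pi$ to a sequence $\mu^{\pi,p}$ of state-action distributions, called its occupancy measure. Reinforcement learning (RL) minimizes a linear function of this measure. CURL, or convex RL, asks for

$$\min_\pi F(\mu^{\pi,p})$$

with $F$ convex (Hazan et al., 2019; Zahavy et al., 2021). Exploration, imitation and the control of large populations all lead to problems of this form.

In the online problem, $p$ is unknown and an adversary chooses a new objective $F^t$ for each episode. Moreno et al. (2025) introduced its bandit version, in which the learner plays $\pi^t$ and sees one trajectory and the number $F^t(\mu^{\pi^t,p})$. They proved $T^{3/4}$ regret when $p$ is known, and also when every transition has probability at least $\epsilon$. They left open the case of general unknown MDPs and the design of practical methods with $\sqrt T$ regret.

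Their method for unknown $p$ estimates the kernel by watching individual agents. Yet value feedback is most natural when a policy is sent to a whole population and only its collective performance is measured. We therefore ask how much of the work the values can do alone. Throughout, $d:=NSA$.

**Contribution 1.** Trajectories can be dropped entirely. Suppose that the probability of visiting any given state differs by a factor of at most $C$ between policies. The assumption of Moreno et al. implies this with $C=1/\epsilon$. One bit per episode then gives regret $\tilde O(Cd^{9.5}\sqrt T)$ for all convex objectives with values in $[0,1]$, Lipschitz or not (Thm. 4.2). We prove a lower bound of order $C\sqrt T/\log C$ on MDPs of size $O(\log C)$.

**Contribution 2.** With trajectories, we obtain regret $\tilde O(d^6\sqrt T+d^7L)$ in every MDP (Thm. 4.4). This settles the statistical part of the questions above. The Lipschitz constant is only an additive cost, and we show that this cost is necessary. In contrast, a learner who is shown the function $F^t$ but not its value can be forced to pay $\sqrt{LT}$. For $L=\sqrt T$, bandit feedback thus gives $\sqrt T$ regret where full information cannot beat $T^{3/4}$.

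*Table 1. Regret bounds, omitting logarithms and powers of $d$, for $L\ge1$.*

| | Feedback | Trajectories | Kernel | Objectives | Regret | Efficient |
|---|---|---|---|---|---|---|
| Moreno et al. (2025) | function | used | any | Lipschitz | $L\sqrt T$ | ✓ |
| Moreno et al. (2025) | value | not used | known | Lipschitz | $\sqrt L\,T^{3/4}$ | ✓ |
| Moreno et al. (2025) | value | used | $p\ge\epsilon$ | Lipschitz | $L\epsilon^{-1/2}T^{3/4}$ | ✓ |
| Zhuo et al. (2026) | total reward | not used | any | linear, stochastic | $(SA)^N\sqrt T$ | ✓ |
| **Thm. 4.2** | one bit | not used | mismatch $C$ | bounded | $C\sqrt T$ | ✗ |
| **Thm. 4.4** | one bit | used | any | bounded, Lipschitz | $\sqrt T+L$ | ✗ |

### 1.1 Related Work

**RL with limited feedback.** For adversarial linear losses, $\sqrt T$ regret is known when the trajectory and its total loss are observed (Cohen et al., 2021; Liu et al., 2026). Zhuo et al. (2026) also hide the trajectory. They treat stochastic linear rewards and prove that exponential dependence on $N$ is unavoidable in general. Thm. 4.2 removes this dependence under bounded mismatch, even for adversarial convex objectives.

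**Bandit convex optimization.** Bubeck and Eldan (2016) proved the first $\mathrm{poly}(d)\sqrt T$ bound for adversarial losses by constructing a distribution that exposes any convex function with a lower minimum than a convex reference. Sharper or efficient methods followed (Lattimore, 2020; Fokkema et al., 2024; Bakhtiari et al., 2026). All of them know the coordinates in which the losses are convex. Our Thm. 3.2 is modeled on the statement of Bubeck and Eldan, but allows unknown coordinates and an arbitrary reference.

**Hidden convexity.** Zhang et al. (2020) used the convexity of CURL in the occupancy measure to analyze policy gradients. Ghai et al. (2022) and Barakat et al. (2026) study online learning under an unknown reparameterization. The latter obtain $T^{3/4}$ bandit regret under a Hessian compatibility condition. Mismatch coefficients come from policy optimization (Kakade and Langford, 2002), and our use of a logarithmic barrier to exploit them is inspired by Agarwal et al. (2021).

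**Borrowed techniques.** Alg. 1 follows exploration by optimization and the algorithmic information ratio (Lattimore and György, 2021; Foster et al., 2022; Xu and Zeevi, 2023). Maintaining weights over pairs of a kernel and a comparator is due to Liu et al. (2025). These frameworks reduce regret to a one-round inequality, and our work consists in proving that inequality. Combining localization with one-dimensional polynomial inequalities appears in Carbery and Wright (2001). Separating known from unknown parts of an MDP goes back to Kearns and Singh (2002).

## 2 Problem Formulation

### 2.1 Setting

Assume $S,A,T\ge2$, and put $m:=NS(A-1)$ and $D:=NS$. Let $\Pi$ be the set of Markov policies $\pi=(\pi_n(a|x))_{n\le N}$, and $\Pi^\circ$ the set of those with positive entries. Step $0$ consists of a single dummy state-action pair of mass $\mu_0=1$.

We call any nonnegative array $q=(q_n(x'|x,a))_{n\le N}$ a *kernel*, whether or not its rows sum to one. It defines

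$$\rho_n^{\pi,q}(x')=\sum_{x,a}\mu_{n-1}^{\pi,q}(x,a)\,q_n(x'|x,a),\qquad \mu_n^{\pi,q}(x,a)=\rho_n^{\pi,q}(x)\,\pi_n(a|x).$$

Write $\Phi_q(\pi):=\mu^{\pi,q}$. The set $\mathcal M^q:=\Phi_q(\Pi)$ is the polytope of nonnegative solutions of the flow equations $\sum_{a'}\mu_n(x',a')=\sum_{x,a}\mu_{n-1}(x,a)q_n(x'|x,a)$.

The environment is an unknown probability kernel $p$ together with convex functions $F^1,\dots,F^T:\mathcal M^p\to[0,1]$, fixed in advance. In episode $t$ the learner selects $\pi^t\in\Pi$ and receives a bit $y^t$. Given the past and $\pi^t$, its mean is $F^t(\mu^{\pi^t,p})$. The regret is

$$R_T(\pi):=\sum_{t=1}^T F^t(\mu^{\pi^t,p})-F^t(\mu^{\pi,p}).$$

Such a bit can be drawn from the exact value or from any unbiased estimate in $[0,1]$. The model therefore covers the value feedback of Moreno et al. after rescaling, and the total-reward feedback of Zhuo et al. The notation $\tilde O$ hides factors polylogarithmic in $d,T,C,L$.

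### 2.2 Preliminary Results

A kernel $q$ is a *model* if $\rho_n^{\pi,q}(x)>0$ for all $\pi,n,x$. In that case $\Phi_q$ is a bijection onto $\mathcal M^q$. A set of policies is *$q$-convex* if its image under $\Phi_q$ is convex. A function $g$ on such a set is *$q$-convex* if $g\circ\Phi_q^{-1}$ is convex.

To measure volumes, we view policies and occupancy measures as points of $\mathbb R^m$ by deleting the coordinates of the last action. The deleted coordinates are affine functions of the others (Moreno et al., 2025, App. E.1). Put $\mathrm{vol}_q(U):=\mathrm{vol}\,\Phi_q(U)$.

**Lemma 2.1.** *Let $q,q'$ be models.*

*(a) $\Phi_q$ is a diffeomorphism from $\Pi^\circ$ onto the interior of $\mathcal M^q$, with Jacobian $J_q(\pi)=\prod_{n,x}\rho_n^{\pi,q}(x)^{A-1}$.*

*(b) Let $z:[0,1]\to\mathcal M^{q'}$ be affine. There is a product $Q$ of $D$ affine functions, each positive on $[0,1]$, such that every coordinate of $Q(s)\,\Phi_q(\Phi_{q'}^{-1}(z(s)))$ is a polynomial of degree at most $D$.*

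**Lemma 2.2.** *If $g:\Pi\to[0,1]$ is $q$-convex, $\delta\ge0$, and $\pi'\ge(1-\delta)\pi$ entrywise, then $g(\pi')\le g(\pi)+N\delta$.*

Both are proved in App. A. We also use that $\rho^{\pi,q}$ and $\mu^{\pi,q}$ are polynomials with nonnegative coefficients, of degree at most $N$ in each of $\pi$ and $q$. They are thus monotone in $q$, and multiplying the entries of either argument by factors in $[e^{-\gamma},e^\gamma]$ multiplies them by factors in $[e^{-N\gamma},e^{N\gamma}]$.

## 3 Exploration in Unknown Coordinates

### 3.1 Limitations of previous approaches

A plug-in method treats the loss as $\hat p$-convex for an estimate $\hat p$. Without trajectories it has no such estimate. With them, the estimation error distorts the $t$-th value by about $L/\sqrt t$, and paying for this distortion costs $L\sqrt T$.

The information-theoretic method for convex bandits needs no estimate, but it relies on the posterior mean of the loss being convex. Here the posterior mixes functions that are convex for different kernels, so that convexity is lost.

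### 3.2 An exploration theorem

By Lem. 2.1(b), a segment in one model is a rational curve of low degree in any other. Such a curve cannot cross a thin shell around a convex body too quickly. This leads to an isoperimetric inequality between two coordinate systems.

**Lemma 3.1.** *Let $q$ be a model and $K\subseteq\Pi^\circ$ a nonempty open $q$-convex set. There is a Borel set $K^+$ with $K\subseteq K^+\subseteq\Pi^\circ$ and $\mathrm{vol}_q(K^+)\le e\,\mathrm{vol}_q(K)$ such that, for every model $q'$ and every open $q'$-convex $R\subseteq\Pi^\circ$,*

$$\min\{\mathrm{vol}_{q'}(R\cap K),\ \mathrm{vol}_{q'}(R\setminus K^+)\}\le\kappa\,\mathrm{vol}_{q'}\big(R\cap(K^+\setminus K)\big),\qquad\kappa:=710(mD)^3.$$

Call a set $\mathcal Q$ of models *compatible* on a nonempty open set $B\subseteq\Pi^\circ$ if two conditions hold:

- $B$ is $q$-convex for each $q\in\mathcal Q$.
- There are a continuous function $J>0$ and constants $c_q$ such that $J\le c_qJ_q\le2J$ on $B$ for each $q\in\mathcal Q$.

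Set $\alpha_0:=1/(6m)$ and $\beta_0:=10^{-8}(mD)^{-3}$.

**Theorem 3.2.** *Let $\mathcal Q$ be compatible on $B$. Let $(q,h)$ be a random pair taking finitely many values, where $q\in\mathcal Q$ and $h:B\to\mathbb R$ is bounded, $q$-convex, and nonpositive at some point. Let $\bar h:B\to\mathbb R$ be any bounded Borel function with $\inf\bar h>0$. Then some $\pi\in B$ satisfies*

$$\mathbb P\big(|h(\pi)-\bar h(\pi)|>\alpha_0\bar h(\pi)\big)>\beta_0.$$

The proof (App. B) descends through the level sets of $\bar h$. If no such $\pi$ existed, each level set would be nearly covered by a level set $K$ of one realization of $h$. A typical realization would have almost no mass of its own level set in the shell around $K$, and so by Lem. 3.1 almost none beyond the shell. Its next level set would then force the next level set of $\bar h$ to be large. The errors do not accumulate, so the descent would continue below $\inf\bar h$, which is impossible.

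### 3.3 From exploration to regret

Fix $\Lambda\ge1$ and put $\beta:=\beta_0/2$. Let $\mathcal G_q$ be the set of $q$-convex functions $\Pi\to[0,1]$ that are $\Lambda$-Lipschitz for $\|\cdot\|_\infty$. The constant $\Lambda$ will enter the regret only logarithmically.

**Definition 3.3.** Let $0<\alpha\le1$. A set $\mathcal Q$ of models is *$\alpha$-testable* if the following holds for every $r\ge1/(2T)$ and every $\Lambda$-Lipschitz $\bar g:\Pi\to[0,1]$. Whenever a random $g\in\bigcup_{q\in\mathcal Q}\mathcal G_q$ takes finitely many values, all with $\min g\le\min\bar g-r$, some $\pi\in\Pi$ satisfies

$$\mathbb P\big(|g(\pi)-\bar g(\pi)|\ge\alpha H(\pi)\big)\ge\beta,\qquad H(\pi):=r+\bar g(\pi)-\min\bar g.$$

Let $k:=\lceil12\Lambda T/\alpha\rceil$, and let $\Pi_k$ be the set of policies whose entries are multiples of $1/k$. Every policy is within $1/k$ of $\Pi_k$, and $\log|\Pi_k|\le d\log(k+1)$. For finite $\mathcal Q$, the algorithm keeps weights $w^t$ on $\Theta:=\mathcal Q\times\Pi_k$.

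In episode $t$ it is given a tolerance $b^t:\Pi\to[0,\infty)$ determined by the past. A *scenario* is a triple $(\theta,g,f)$ with $\theta=(q,\pi^*)\in\Theta$, $g\in\mathcal G_q$, and $f:\Pi_k\to[0,1]$ satisfying $|f-g|\le b^t$ on $\Pi_k$. A *plan* consists of a distribution $P$ on $\Pi_k$ and, for each $(\pi,y)\in\Pi_k\times\{0,1\}$, a distribution $G(\cdot|\pi,y)\ge w^t/2$ on $\Theta$. The cost of a plan in a scenario is

$$\mathbb E_{\pi\sim P,\ y\sim\mathrm{Ber}(f(\pi))}\Big[g(\pi)-g(\pi^*)-\frac{16}{\alpha}b^t(\pi)-\frac1\eta\log\frac{G(\theta|\pi,y)}{w^t(\theta)}\Big].\tag{1}$$

> **Algorithm 1: One-bit CURL**
>
> **Input:** finite set of models $\mathcal Q$, parameters $\alpha,\Lambda$, learning rate $\eta>0$.
>
> **Init.:** $w^1$ uniform on $\Theta$.
>
> **For** $t=1,2,\dots$
> 1. Find a plan $(P,G)$ minimizing the supremum of (1) over scenarios.
> 2. Output $\pi^t\sim P$ and observe $y^t$.
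> 3. Set $w^{t+1}:=G(\cdot|\pi^t,y^t)$.

Write $\mathbb E_t$ for expectation given the history before episode $t$, and $f^t(\pi)$ for the conditional mean of $y^t$ when the output is $\pi$. The next result is proved in App. C.

**Proposition 3.4.** *Let $\mathcal Q$ be $\alpha$-testable. If $(\theta,g^t,f^t)$ is a scenario in episode $t$, with $\theta=(q,\pi^*)$, then*

$$\mathbb E_t[g^t(\pi^t)-g^t(\pi^*)]\le\frac2T+\frac{128\eta\log(2T)}{\alpha^2\beta}+\mathbb E_t\Big[\frac{16}\alpha b^t(\pi^t)+\frac1\eta\log\frac{w^{t+1}(\theta)}{w^t(\theta)}\Big].$$

For a fixed $\theta$, the logarithms sum to at most $\log|\Theta|$ over any initial run of episodes.

## 4 Bandit Feedback

### 4.1 CURL without trajectories

In this subsection the bits $y^t$ are the learner's only observations.

**Assumption 4.1.** For a known $C\ge1$, we have $\rho_n^{\pi,p}(x)\le C\rho_n^{\pi',p}(x)$ for all $\pi,\pi',n,x$.

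If all transition probabilities are at least $\epsilon$, this holds with $C=1/\epsilon$. It also allows transitions of probability zero and arbitrarily rare states.

**Theorem 4.2.** *Under Asm. 4.1, there is a learner that observes only $y^1,\dots,y^T$ and, for all convex $F^t:\mathcal M^p\to[0,1]$ and all $\pi\in\Pi$, satisfies*

$$\mathbb E[R_T(\pi)]=\tilde O\big(C\,N^{9.5}S^8A^6\sqrt T\big).$$

The Jacobians of two candidate kernels can differ by exponentially varying factors, so Thm. 3.2 does not apply on all of $\Pi^\circ$. However, all models are compatible on a small multiplicative neighborhood of any positive policy. We center this neighborhood at the minimizer of $\bar g$ plus a logarithmic barrier. Bounded mismatch then turns a global improvement of size $r$ into a local one of size $r/(C\,\mathrm{poly}(d))$.

**Proposition 4.3.** *Let $\mathcal R$ be the set of kernels with entries in $[0,1]$ such that $\rho_n^{\pi,q}(x)\in[1/C,1]$ for all $\pi,n,x$. Then $\mathcal R$ is $\alpha$-testable with $1/\alpha=O(Cd^4N^2\log(2A\Lambda T))$.*

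The learner of Thm. 4.2 runs Alg. 1 on a finite subset of $\mathcal R$ and mixes its output slightly with the uniform policy. See App. D.

### 4.2 CURL with trajectories in arbitrary MDPs

We now drop Asm. 4.1 and let the learner also see one trajectory per episode.

**Theorem 4.4.** *Let $p$ be any probability kernel. Let the $F^t:\mathcal M^p\to[0,1]$ be convex with $|F^t(\mu)-F^t(\mu')|\le L\|\mu-\mu'\|_1+L_0$, for known $L\ge1$ and $L_0\ge0$. There is a learner that satisfies, for all $\pi\in\Pi$,*

$$\mathbb E[R_T(\pi)]=\tilde O\big(N^5S^6A^{3.5}\sqrt T+N^7S^5A^4L+dL_0T\big).$$

Lipschitz objectives correspond to $L_0=0$. Large constants arise whenever rare events matter: the shortfall $\max\{0,1-\rho_N(x)/\delta\}$ has $L=1/\delta$. Since $\sqrt u\le\sqrt T\,u+1/\sqrt T$, the theorem also gives $\sqrt T$ regret for all convex $\frac12$-Hölder objectives, including the normalized negative entropy.

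The learner estimates each transition only up to a factor $e^{\pm1/(12Nd)}$ and never refines that estimate. This accuracy already makes the remaining candidates compatible on all of $\Pi^\circ$, and the bits do the rest. Transitions that have been seen too rarely are charged to the tolerance $b^t$. See App. E.

## 5 Lower Bounds

**Theorem 5.1.** *There is a universal $c>0$ such that, in each setting below, every learner has $\mathbb E[R_T(\pi)]$ at least the stated amount for some instance and some $\pi$.*

*(a) Exact values and no trajectories, with $C\ge256$, $S=A=2$, $N=1+\lceil2\log_2C\rceil$, linear objectives, and all transition probabilities at least $1/C$:*
$$c\min\{T,\ C\sqrt T/\log C\}.$$

*(b) Exact values and trajectories, with $L\ge8$, $S=3$, $A=2$, $N=1+\lceil\log_2L\rceil$, and $L$-Lipschitz objectives:*
$$c\min\{T,\ \sqrt T+L\}.$$

*(c) Trajectories and the functions $F^t$, but no feedback on their values, with $L\ge1$, $S=3$, $A=N=2$, and $L$-Lipschitz objectives:*
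$$c\min\{T,\ \sqrt{LT}\}.$$

The proofs are in App. F. The MDPs in (a) and (b) have logarithmic size, so on them Thms. 4.2 and 4.4, capped by the trivial bound $T$, are tight up to polylogarithmic factors. Setting (c) is the full-information model of Moreno et al. It can be harder than (b) because a learner who does not know $p$ cannot evaluate $F^t$ at the true occupancy measure.

We have not optimized the powers of $d$. Whether these rates can be attained in polynomial time remains open.

## Impact Statement

The results are mathematical. They indicate that a population can in principle be steered without collecting individual trajectories, but they provide no formal privacy guarantee.

## A Auxiliary results

### A.1 Classical results

Let $\mathbb B$ be the closed Euclidean unit ball of $\mathbb R^m$.

- **Localization** (Lovász and Simonovits, 1993; Kannan et al., 1995). Let $u_1,u_2:\mathbb R^m\to\mathbb R$ be lower semicontinuous and integrable, with positive integrals. There are affine maps $z:[0,1]\to\mathbb R^m$ and $\ell:[0,1]\to[0,\infty)$ such that $\int_0^1\ell(s)^{m-1}u_i(z(s))\,ds>0$ for $i=1,2$.
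- **John's theorem.** Every convex body in $\mathbb R^m$ has an affine image $Z$ with $\mathbb B\subseteq Z\subseteq m\mathbb B$.
- **Markov brothers' inequality.** A polynomial $P$ of degree at most $D$ satisfies $\max_I|P'|\le2D^2\max_I|P|/|I|$ on any interval $I$. Testing against unit vectors extends this to vector-valued $P$.
- **Minimax** (Fan, 1953). Let $X$ be compact and convex and $Y$ convex. If a real function on $X\times Y$ is continuous and convex in $x$ and concave in $y$, then $\min_x\sup_y=\sup_y\min_x$.

### A.2 Proof of Lem. 2.1

The inverse of $\Phi_q$ is $\pi_n(a|x)=\mu_n(x,a)/\sum_{a'}\mu_n(x,a')$, which is smooth. Since $\rho_n$ depends only on earlier steps, the Jacobian matrix is triangular, and each $\rho_n(x)$ occurs $A-1$ times on its diagonal. This proves (a).

Along the segment $z$, each entry $\pi_n(a|x)$ is a ratio of affine functions with positive denominator $\sum_{a'}z(s)_n(x,a')$. Let $Q$ be the product of these $D$ denominators. Each coordinate of $\Phi_q(\pi)$ is a linear combination of monomials containing at most one policy entry per step. Multiplying such a monomial by $Q$ gives a product of $D$ affine functions. This proves (b). ∎

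### A.3 Proof of Lem. 2.2

We may assume $0<\delta<1$. With $c:=(1-\delta)^N$ we have $\mu^{\pi',q}\ge c\mu^{\pi,q}$. Hence $(\mu^{\pi',q}-c\mu^{\pi,q})/(1-c)$ is nonnegative and solves the flow equations, so it lies in $\mathcal M^q$. Convexity gives $g(\pi')\le cg(\pi)+1-c\le g(\pi)+N\delta$. ∎

## B Exploration in unknown coordinates

### B.1 Proof of Lem. 3.1

By John's theorem, we can compose $\Phi_q$ with an affine bijection to get a map $\phi$ such that the closure $Z$ of $\phi(K)$ satisfies $\mathbb B\subseteq Z\subseteq m\mathbb B$. Define

$$K^+:=\{\pi\in\Pi^\circ:\ \phi(\pi)\in Z+\tfrac1m\mathbb B\}.$$

The volume bound follows from $Z+\frac1m\mathbb B\subseteq(1+\frac1m)Z$. Note that $|\phi|<2m$ on $K^+$, and that $|\phi(\pi)-\phi(\pi')|>1/m$ whenever $\pi\in K$ and $\pi'\notin K^+$.

**Step 1: reduction to a segment.** Let $U_1,U_2,U_3$ be the images under $\Phi_{q'}$ of $R\cap K$, $R\setminus K^+$ and $R\cap(K^+\setminus K)$. They partition the open convex set $\Phi_{q'}(R)$, and $U_1,U_2$ are open.

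Suppose the lemma fails. For a sufficiently large convex body $R_0\subset\Phi_{q'}(R)$, the lower semicontinuous functions

$$\mathbf 1_{U_i\cap\operatorname{int}R_0}-\kappa\,\mathbf 1_{U_3\cap R_0},\qquad i=1,2,$$

then have positive integrals. Apply localization and keep the part of the segment inside $R_0$. We get an affine $z:[0,1]\to\Phi_{q'}(R)$ and a probability measure $\nu$ on $[0,1]$ with density $\omega\propto\ell^{m-1}$. Identifying each $U_i$ with $z^{-1}(U_i)$, we have

$$c:=\min\{\nu(U_1),\nu(U_2)\}>\kappa\,\nu(U_3).\tag{2}$$

Reversing the segment if needed, assume that $\ell$ is nondecreasing. Put $\gamma(s):=\phi(\Phi_{q'}^{-1}(z(s)))$. By Lem. 2.1(b), $\gamma=P/Q$, where $P$ is a vector polynomial of degree at most $D$.

**Step 2: $\omega$ and $Q$ vary slowly.** Let $u(s):=\nu([0,s])$ and $I:=\{s:c/4\le u(s)\le1-c/4\}$. Both $U_1$ and $U_2$ have mass at least $c/2$ in $I$. On $(0,1)$,

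$$|(\log\omega)'|\le\frac ms,\qquad|(\log Q)'|\le\frac D{\min\{s,1-s\}},\qquad s\,\omega(s)\ge u(s).$$

If $1-s\ge1/m$, then $(1-s)\omega(s)\ge u(s)/m$. Otherwise $\omega(1)\le s^{1-m}\omega(s)\le e\,\omega(s)$, so $(1-s)\omega(s)\ge(1-u(s))/e$. Hence on $I$ both logarithmic derivatives are at most $12mD\,\omega/c$ in absolute value.

It follows that $\omega$ and $Q$ each vary by a factor of at most $e$ on any subinterval of $I$ of $\nu$-mass $c':=c/(12mD)$.

**Step 3: locating a crossing.** The set $\{s\in I:|\gamma(s)|\le2m\}$ is defined by the inequality $|P|^2\le4m^2Q^2$, which has degree at most $2D$. It therefore has at most $D+1$ components, and it contains $U_1\cap I$. One component $I'$ satisfies $\nu(U_1\cap I')\ge c/(2D+2)\ge c'$.

This component also meets $U_2$, because either $I'=I$ or $|\gamma|=2m$ at an endpoint of $I'$. So $I'$ contains an interval $[s_1,s_2]$ whose interior lies in $U_3$, with one endpoint in the closure of $U_1$ and the other in the closure of $U_2$. In particular $|\gamma(s_1)-\gamma(s_2)|\ge1/m$.

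**Step 4: the crossing is slow.** If $\nu([s_1,s_2])\ge c'$, then (2) is already contradicted. Otherwise choose an interval $I''$ with $[s_1,s_2]\subseteq I''\subseteq I'$ and $\nu(I'')=c'$. On $I''$ we have $|P|\le2m\max_{I''}Q$. The Markov brothers' inequality and Step 2 give

$$|\gamma'|\le\frac{|P'|+|\gamma||Q'|}Q\le\frac{8e\,mD^2}{|I''|}\quad\text{on }I''.$$

Thus $s_2-s_1\ge|I''|/(8e\,m^2D^2)$. By Step 2 again,

$$\nu(U_3)\ge\frac{c'}{8e^2m^2D^2}=\frac c{96e^2(mD)^3}\ge\frac c\kappa,$$

which contradicts (2). ∎

### B.2 Proof of Thm. 3.2

Let $\lambda$ be the finite measure on $B$ with density $J$, so that $\lambda\le c_q\mathrm{vol}_q\le2\lambda$ on subsets of $B$. Define the random set $W:=\{|h-\bar h|>\alpha_0\bar h\}$. Suppose the theorem fails. Then

$$\mathbb E\,\lambda(W\cap U)\le\beta_0\lambda(U)\quad\text{for every fixed Borel }U\subseteq B.\tag{3}$$

**Level sets.** Take $r_0$ larger than $\sup\bar h$ and than every realization of $\sup h$. For $j\in\mathbb Z$ put

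$$r_j:=r_0e^{-j/(5m)},\qquad K_j:=\{h<r_j\},\qquad\bar K_j:=\{\bar h<r_j\}.$$

Each random set $K_j$ is nonempty, open and $q$-convex, so $\lambda(K_j)>0$. Since $e^{-1/(5m)}\le1-\alpha_0$ and $1+\alpha_0\le e^{1/(5m)}$,

$$K_{j+1}\setminus W\subseteq\bar K_j,\qquad\bar K_{j+1}\setminus W\subseteq K_j.\tag{4}$$

In the coordinates $\Phi_q$, the homothety of ratio $e^{-3/(5m)}$ about a point where $h\le0$ maps $K_j$ into $K_{j+3}$. Therefore

$$\lambda(K_{j+3})\ge\tfrac12e^{-3/5}\lambda(K_j)\ge\tfrac14\lambda(K_j).\tag{5}$$

We prove by induction that, for every $j\ge0$,

$$\mathbb P\big(\lambda(K_j)\le5\lambda(\bar K_j)\big)\ge\tfrac12.\tag{6}$$

This gives a contradiction, since $\bar K_j$ is empty for large $j$. For $j=0$ both sets equal $B$. Assume (6) for $j$, and put $v:=\lambda(\bar K_j)>0$ and $\varepsilon:=320\beta_0$.

**Step 1: a convex cover.** By (3), Markov's inequality and (6), some realization satisfies both $\lambda(K_j)\le5v$ and $\lambda(W\cap\bar K_{j-2})\le4\beta_0\lambda(\bar K_{j-2})$. Let $K$ be its level set $K_{j-3}$, and keep $K$ fixed from now on.

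By (5), $\lambda(K)\le20v$. By (4), $K$ misses at most a fraction $4\beta_0$ of $\bar K_{j-2}$. Hence

$$\lambda(\bar K_{j-2})\le40v,\qquad\lambda(\bar K_{j-2}\setminus K)\le\varepsilon v.\tag{7}$$

Let $K^+$ be given by Lem. 3.1 for $K$ and the model of that realization. Then $\lambda(K^+\cap B)\le2e\lambda(K)\le120v$. So the fixed set $U:=(K^+\cap B)\cup\bar K_{j-2}$ has $\lambda(U)\le160v$.

**Step 2: typical level sets stay inside the cover.** By (3), with probability at least $1/2$ we have $\lambda(W\cap U)\le\varepsilon v$. Take any such realization and let $R:=K_{j-1}$. By (4), $\bar K_j\setminus W\subseteq R$ and $R\setminus W\subseteq\bar K_{j-2}$. Together with (7), this gives

$$\lambda(R\cap K)\ge v-2\varepsilon v\ge v/2,\qquad\lambda\big(R\cap(K^+\setminus K)\big)\le2\varepsilon v.$$

Lem. 3.1 and compatibility now yield

$$\min\{\lambda(R\cap K),\lambda(R\setminus K^+)\}\le4\kappa\varepsilon v\le v/100.$$

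The first term is at least $v/2$, so $\lambda(R\setminus K^+)\le v/100$.

**Step 3: the next level.** We have $K_{j+2}\subseteq R$ and $(K_{j+2}\cap K^+)\setminus W\subseteq\bar K_{j+1}$. Using (5) and $\lambda(R)\ge v/2$,

$$\lambda(\bar K_{j+1})\ge\lambda(K_{j+2})-\frac v{100}-\varepsilon v\ge\frac{\lambda(R)}4-\frac v{50}\ge\frac{\lambda(R)}5\ge\frac{\lambda(K_{j+1})}5.$$

This holds for every realization allowed in Step 2, which proves (6) for $j+1$. ∎

## C Proof of Prop. 3.4

Put $\Delta_0:=\max\{1/T,\ 64\eta\log(2T)/(\alpha^2\beta)\}$. It suffices to show that some plan has cost at most $2\Delta_0$ in every scenario.

**Step 1: minimax.** In the variables $P(\pi)$ and $P(\pi)G(\theta|\pi,y)$, plans form a compact convex set. The cost (1) is convex in these variables, because its logarithmic terms are perspectives of $-\log$. It is continuous because $G\ge w^t/2>0$. By the minimax theorem, it suffices to find, for each finitely supported prior on scenarios, a plan of expected cost at most $2\Delta_0$.

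Fix such a prior. Let $g_\theta:=\mathbb E[g|\theta]$ and $f_\theta:=\mathbb E[f|\theta]$, with means $\bar g$ and $\bar f$. Since $\mathcal G_q$ is a convex set, $g_\theta\in\mathcal G_q$.

Consider the plan that plays a single $\pi\in\Pi_k$ and takes $G$ to be the average of $w^t$ and the posterior law of $\theta$ given $y$. By concavity of the logarithm and Pinsker's inequality,

$$\mathbb E\log\frac{G(\theta|\pi,y)}{w^t(\theta)}\ge\tfrac12I(\theta;y)\ge\operatorname{Var}f_\theta(\pi),$$

where $I$ denotes mutual information. With $\Delta:=\min\bar g-\mathbb E\min g_\theta$, the expected cost is at most

$$\Delta+\bar g(\pi)-\min\bar g-\frac{16}\alpha b^t(\pi)-\frac1\eta\operatorname{Var}f_\theta(\pi).\tag{8}$$

If $\Delta\le\Delta_0$, a grid point nearest to a minimizer of $\bar g$ makes (8) at most $2\Delta_0$. Assume now that $\Delta>\Delta_0$.

**Step 2: choice of scale.** The variable $X:=\min\bar g-\min g_\theta$ is at most $1$ and has mean $\Delta$, so $\int_{\Delta/2}^1\mathbb P(X\ge r)\,dr\ge\Delta/2$. As $\Delta>1/T$, some $r\in[\Delta/2,1]$ satisfies $r\,\mathbb P(X\ge r)\ge\Delta/(2\log(2T))$.

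Apply testability to the law of $g_\theta$ given $X\ge r$, and round the resulting policy to $\pi\in\Pi_k$. Rounding changes $|g_\theta-\bar g|-\alpha H$ by at most $3\Lambda/k\le\alpha r/2$. Writing $H=H(\pi)\ge r$, we obtain

$$\mathbb P\big(|g_\theta(\pi)-\bar g(\pi)|\ge\alpha H/2\big)\ge\frac{\beta\Delta}{2r\log(2T)}.\tag{9}$$

**Step 3: conclusion.** We have $\Delta+\bar g(\pi)-\min\bar g\le2H$. If $b^t(\pi)\ge\alpha H/8$, then (8) is nonpositive. Otherwise $|f_\theta(\pi)-\bar f(\pi)|\ge\alpha H/4$ on the event in (9), and

$$\operatorname{Var}f_\theta(\pi)\ge\frac{\alpha^2\beta\,\Delta H}{32\log(2T)}\ge2\eta H.$$

So (8) is nonpositive in this case too. ∎

## D CURL without trajectories

### D.1 Proof of Prop. 4.3

Take $r$, $\bar g$ and a random $g\in\mathcal G_q$, $q\in\mathcal R$, as in Def. 3.3. Define

$$\Psi(\pi):=-\sum_{n,x,a}\log\pi_n(a|x),\qquad\tau:=\frac r{4dC},\qquad\sigma:=\frac{\alpha_0}{16dN^2},\qquad\delta:=\frac{\tau\sigma}2.$$

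Let $\bar\pi$ minimize $\bar g+\tau\Psi$ on $\Pi^\circ$, and let $\bar v$ be the minimum. Put

$$B:=\Big\{\pi\in\Pi^\circ:\ \Big|\log\frac{\pi_n(a|x)}{\bar\pi_n(a|x)}\Big|<2\sigma\ \ \forall n,x,a\Big\},\qquad\bar h:=\bar g+\tau\Psi-\bar v+\delta\ge\delta.$$

The constraints defining $B$ are linear in $\mu^{\pi,q}$ after clearing denominators, so $B$ is $q$-convex for every model. On $B$, the ratios $u_n(x):=\rho_n^{\pi,q}(x)/\rho_n^{\bar\pi,q}(x)$ satisfy $|\log u_n(x)|\le2N\sigma$. By Lem. 2.1(a), $J_q$ varies on $B$ by a factor of at most $e^{4mN\sigma}\le2$. Hence $\mathcal R$ is compatible on $B$, with $J=1$.

**Step 1: a local improvement.** Let $\pi^*$ minimize $g$, and define $\pi^s$ by $\mu^{\pi^s,q}=(1-s)\mu^{\bar\pi,q}+s\mu^{\pi^*,q}$. Since $\rho^{\pi^*,q}\le C\rho^{\bar\pi,q}$, for $s\le1/2$ we have

$$\frac{\pi_n^s(a|x)}{\bar\pi_n(a|x)}\ge\frac{1-s}{1-s+Cs}\ge e^{-2Cs}.$$

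Increase $s$ from $0$ until one of these ratios reaches $e^\sigma$ or $s$ reaches $\sigma/(2C)$. Then $\pi^s\in B$. By convexity and $g(\pi^*)\le\bar g(\bar\pi)-r$,

$$g(\pi^s)\le\bar g(\bar\pi)+|g(\bar\pi)-\bar g(\bar\pi)|-sr.$$

The term $\tau\Psi$ has increased by at most $2\tau dCs=sr/2$. If a ratio has reached $e^\sigma$, the increase is at most $sr/2-\tau\sigma$. Otherwise $sr/2=d\tau\sigma\ge\tau\sigma$. In both cases,

$$g(\pi^s)+\tau\Psi(\pi^s)\le\bar v+|g(\bar\pi)-\bar g(\bar\pi)|-2\delta.\tag{10}$$

**Step 2: the barrier is nearly convex.** We have $\Psi=-\sum_{n,x,a}\log\mu_n^{\pi,q}(x,a)+A\sum_{n,x}\log\rho_n^{\pi,q}(x)$. Replacing each logarithm in the second sum by its tangent at $\rho_n^{\bar\pi,q}(x)$ gives the $q$-convex function

$$\Psi_q:=\Psi+A\sum_{n,x}\big(u_n(x)-1-\log u_n(x)\big).$$

Since $0\le e^z-1-z\le z^2$ for $|z|\le1$, on $B$ we have

$$0\le\tau(\Psi_q-\Psi)\le4\tau dN^2\sigma^2=\alpha_0\delta/2.\tag{11}$$

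**Step 3: detection.** We claim that some $\pi\in B$ satisfies

$$\mathbb P\big(|g(\pi)-\bar g(\pi)|\ge\alpha_0\bar h(\pi)/2\big)\ge\beta.\tag{12}$$

If $|g(\bar\pi)-\bar g(\bar\pi)|>\delta/2$ with probability at least $1/2$, take $\pi=\bar\pi$, where $\bar h=\delta$.

Otherwise condition on the complementary event, and set $h:=g+\tau\Psi_q-\bar v+\delta$. This function is bounded and $q$-convex on $B$, and $h(\pi^s)\le0$ by (10) and (11). Thm. 3.2 gives a policy at which $|h-\bar h|>\alpha_0\bar h$ with conditional probability above $\beta_0$. By (11) and $\bar h\ge\delta$, this implies (12).

**Step 4: comparing $\bar h$ with $H$.** Let $\iota:=\log(2A\Lambda T)\ge2$. Mixing a minimizer of $\bar g$ with weight $1/(2\Lambda T)$ on the uniform policy shows that $\bar v\le\min\bar g+r+\tau d\iota$. Since $\Psi\ge0$ and $r=8dC\delta/\sigma\le8dC\bar h/\sigma$,

$$H\le r+\bar h+\bar v-\min\bar g\le\bar h+2r\iota\le17dC\iota\,\bar h/\sigma.$$

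So (12) gives testability with $\alpha=\alpha_0\sigma/(34dC\iota)$. ∎

### D.2 Proof of Thm. 4.2

Set $\Lambda:=N^2AT$, take $\alpha$ from Prop. 4.3, and write $u^t(\pi):=F^t(\mu^{\pi,p})$.

**Step 1: rescaling.** Let $M_n(x):=\max_\pi\rho_n^{\pi,p}(x)$ and $M_0:=1$. Define

$$q_n(x'|x,a):=\frac{M_{n-1}(x)\,p_n(x'|x,a)}{M_n(x')}\quad\text{if }M_n(x')>0.$$

If $M_n(x')=0$, let $q_n(x'|x,a)$ be $1/S$ for $n\ge2$ and $1$ for $n=1$. All entries lie in $[0,1]$, because $M_n(x')\ge M_{n-1}(x)p_n(x'|x,a)$.

By induction, $\rho_n^{\pi,p}(x)=M_n(x)\rho_n^{\pi,q}(x)$. Moreover $\rho_n^{\pi,q}(x)\in[1/C,1]$. For reachable states this is Asm. 4.1, and for the others the value is an average of the values at the previous step. So $q\in\mathcal R$, and every $u^t$ is $q$-convex.

**Step 2: discretization.** Let $\xi:=\alpha/(2N^2SCT)$. Form $\mathcal R_0$ by picking one point of $\mathcal R$ from each grid cell of side $\xi$ that meets $\mathcal R$. Then $\log|\mathcal R_0|\le dS\log(2/\xi)$, and some $q'\in\mathcal R_0$ has $\|q-q'\|_\infty\le\xi$.

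If $\mu_{n-1}^{\pi,q}\le c\,\mu_{n-1}^{\pi,q'}$, then $\rho_n^{\pi,q}\le c(\rho_n^{\pi,q'}+S\xi)\le c(1+SC\xi)\rho_n^{\pi,q'}$. By induction and symmetry, $|\log(\rho^{\pi,q}/\rho^{\pi,q'})|\le\gamma:=NSC\xi$.

Define the $q'$-convex envelope

$$\hat u^t(\pi):=\inf\Big\{\sum_i\lambda_iu^t(\pi^i):\ \sum_i\lambda_i\mu^{\pi^i,q'}=\mu^{\pi,q'}\Big\},$$

where the infimum is over finite convex combinations. For any such combination,

$$\pi_n(a|x)=\frac{\sum_i\lambda_i\rho_n^{\pi^i,q'}(x)\,\pi_n^i(a|x)}{\sum_i\lambda_i\rho_n^{\pi^i,q'}(x)}.$$

Let $\tilde\pi$ be given by the same formula with $q$ in place of $q'$. Then $\pi\ge e^{-2\gamma}\tilde\pi$, and $u^t(\tilde\pi)\le\sum_i\lambda_iu^t(\pi^i)$ by $q$-convexity. Lem. 2.2 yields

$$0\le u^t-\hat u^t\le2N\gamma=\alpha/T.\tag{13}$$

**Step 3: smoothing.** Let $\zeta:=1/(NT)$ and $\mathsf s(\pi):=(1-\zeta)\pi+\zeta/A$. Define $q''_1:=q'_1$ and, for $n\ge2$,

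$$q''_n(x'|x,a):=(1-\zeta)q'_n(x'|x,a)+\frac\zeta A\sum_{a'}q'_n(x'|x,a').$$

Then $\rho^{\pi,q''}=\rho^{\mathsf s(\pi),q'}$, so $q''\in\mathcal R$. Also $\mu^{\mathsf s(\pi),q'}$ is a linear function of $\mu^{\pi,q''}$, so $g^t:=\hat u^t\circ\mathsf s$ is $q''$-convex.

Since $\mathsf s(\pi')\ge(1-A\|\pi-\pi'\|_\infty/\zeta)\,\mathsf s(\pi)$, Lem. 2.2 shows that $g^t$ is $\Lambda$-Lipschitz. Thus $g^t\in\mathcal G_{q''}$.

**Step 4: the learner and its regret.** Run Alg. 1 with $\mathcal Q:=\{q'':q'\in\mathcal R_0\}$ and $b^t:=\alpha/T$. When it outputs $\pi^t$, execute $\mathsf s(\pi^t)$. These choices do not depend on $p$.

Given a comparator $\pi$, let $\pi^*\in\Pi_k$ be nearest to it and $\theta:=(q'',\pi^*)$. We have $f^t=u^t\circ\mathsf s$, so by (13) the triple $(\theta,g^t,f^t)$ is a scenario in every episode. By Lem. 2.2,

$$g^t(\pi^*)\le u^t(\mathsf s(\pi))+1/T\le u^t(\pi)+2/T.$$

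Summing Prop. 3.4 over the episodes gives

$$\mathbb E[R_T(\pi)]\le\frac{\log|\Theta|}\eta+\frac{128\eta T\log(2T)}{\alpha^2\beta}+21.$$

Here $\log|\Theta|=\tilde O(dS)$, $1/\alpha=\tilde O(Cd^4N^2)$ and $1/\beta=O((dNS)^3)$. Optimizing $\eta$ gives $\tilde O(Cd^6N^{3.5}S^2\sqrt T)$, which is the stated bound. ∎

## E CURL with trajectories: proof of Thm. 4.4

### E.1 The algorithm

Set

$$\gamma:=\frac1{12Nd},\quad k_0:=\lceil3\gamma^{-2}\log(dST^2)\rceil,\quad\xi:=\frac\gamma{LdT},\quad\Lambda:=8LN^2A,\quad\alpha:=\frac{\alpha_0}2.$$

Let $V_n^t(x,a)$ be the maximum of $1$ and the number of visits to $(x,a)$ at step $n$ before episode $t$.

A transition $(n,x,a,x')$ becomes *known* when it has occurred $k_0$ times. At that moment we set $\hat p_n(x'|x,a)$ to $k_0$ divided by the number of visits so far to $(x,a)$ at step $n-1$, and never change it. On unknown transitions $\hat p=0$.

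An *epoch* is a maximal run of episodes that start with the same known transitions. There are at most $dS+1$ epochs. In each epoch we restart Alg. 1. Its set $\mathcal Q$ consists of the kernels with entries in $\xi\mathbb N$ that equal $\xi$ on unknown transitions and lie in $[e^{-2\gamma}\hat p,e^{2\gamma}\hat p]$ on known ones. This set is nonempty, and $\log|\mathcal Q|\le dS\log(2/\xi)$. The tolerance is

$$b^t(\pi):=L_0+\frac1T+8LNSk_0\sum_{n=0}^{N-1}\sum_{x,a}\frac{\mu_n^{\pi,\hat p}(x,a)}{V_n^t(x,a)}.$$

### E.2 Regret analysis

**Step 1: testability.** Members of $\mathcal Q$ have positive entries, and any two satisfy $|\log(J_q/J_{q'})|\le4\gamma Nm\le1/3$. Since $e^{2/3}<2$, the set $\mathcal Q$ is compatible on $\Pi^\circ$.

Given $r,\bar g,g$ as in Def. 3.3, put $h:=g-\min\bar g+r/2$ and $\bar h:=\bar g-\min\bar g+r/2\ge H/2$. By continuity, $h\le0$ at some point of $\Pi^\circ$. Thm. 3.2 shows that $\mathcal Q$ is $\alpha$-testable.

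**Step 2: concentration.** Let $X$ be binomial with mean $uk_0$. Chernoff's bound gives the estimate $\exp(-k_0(u-1-\log u))$ for $\mathbb P(X\le k_0)$ when $u>1$, and for $\mathbb P(X\ge k_0)$ when $u<1$. If $|\log u|\ge\gamma$, this is at most $e^{-k_0\gamma^2/3}\le1/(dST^2)$.

Apply this to the number of occurrences of each transition among the first $j$ visits to its state-action pair, for every $j\le T$. With probability at least $1-1/T$, at the start of every episode $t$,

$$|\log(\hat p/p)|\le\gamma\ \text{ on known transitions},\qquad p_{n+1}(x'|x,a)\le\frac{2k_0}{V_n^t(x,a)}\ \text{ on unknown ones}.\tag{14}$$

Let $E_t$ be the event that (14) holds at the start of episodes $1,\dots,t$. These events decrease with $t$, and $E_t$ is determined by the history before episode $t$. Steps 3 and 4 take place on $E_t$.

**Step 3: a model for the known part.** Let $p^\circ$ equal $p$ on known transitions and $0$ elsewhere, and put $q^\circ:=\xi(\lfloor p^\circ/\xi\rfloor+1)$. On known transitions $\hat p\ge1/T$, so $\xi\le\gamma\hat p$. By (14), $q^\circ\in\mathcal Q$. This model is constant during the epoch.

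Each row of $q^\circ-p^\circ$ is nonnegative with sum at most $S\xi$. Induction over the steps gives

$$\|\mu^{\pi,q^\circ}-\mu^{\pi,p^\circ}\|_1\le N\big((1+S\xi)^N-1\big)\le\frac1{2LT},\qquad\|\mu^{\pi,q^\circ}-\mu^{\pi',q^\circ}\|_1\le4N^2A\|\pi-\pi'\|_\infty.\tag{15}$$

Next, $\mu^{\pi,p^\circ}\le\mu^{\pi,p}$, and at each step the missing mass is at most the probability of ever taking an unknown transition. By (14), $\mu^{\pi,p^\circ}$ and $\mu^{\pi,\hat p}$ are within a factor $2$ of each other. Therefore

$$\|\mu^{\pi,p}-\mu^{\pi,p^\circ}\|_1\le N\sum_{n=0}^{N-1}\sum_{x,a}\mu_n^{\pi,p^\circ}(x,a)\frac{2Sk_0}{V_n^t(x,a)}\le\frac{b^t(\pi)-L_0-1/T}{2L}.\tag{16}$$

**Step 4: an optimistic convex surrogate.** For $z\in\mathbb R^d$ define

$$\tilde F^t(z):=\inf_{\mu\in\mathcal M^p}\big\{F^t(\mu)+2L\|(z-\mu)_+\|_1\big\}.$$

This function is convex, coordinatewise nondecreasing and $2L$-Lipschitz for $\|\cdot\|_1$. Any $\mu,\mu'\in\mathcal M^p$ have equal total mass, so $\|\mu'-\mu\|_1=2\|(\mu'-\mu)_+\|_1$. Hence $F^t-L_0\le\tilde F^t\le F^t$ on $\mathcal M^p$.

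Put $g^t(\pi):=\max\{0,\ \tilde F^t(\mu^{\pi,q^\circ})-1/T\}$, and recall that $f^t(\pi)=F^t(\mu^{\pi,p})$. By (15) and monotonicity, $\tilde F^t(\mu^{\pi,p^\circ})-1/T\le g^t(\pi)\le\tilde F^t(\mu^{\pi,p^\circ})$. Using monotonicity again and (16),

$$f^t-b^t\le g^t\le f^t.\tag{17}$$

By (15), $g^t$ is $\Lambda$-Lipschitz, so $g^t\in\mathcal G_{q^\circ}$.

**Step 5: final bound.** Given the past and $\pi^t$, the probability of visiting $(x,a)$ at step $n$ is $\mu_n^{\pi^t,p}(x,a)$. Summing a harmonic series for each triple $(n,x,a)$ gives

$$\mathbb E\sum_{t=1}^T\sum_{n=0}^{N-1}\sum_{x,a}\frac{\mu_n^{\pi^t,p}(x,a)}{V_n^t(x,a)}\le d(2+\log T).$$

On $E_t$ we have $\mu^{\pi,\hat p}\le2\mu^{\pi,p}$, so

$$\mathbb E\sum_t\mathbf 1_{E_t}b^t(\pi^t)\le\Xi:=L_0T+1+16LNSk_0d(2+\log T).$$

Let $\pi^*\in\Pi_k$ be nearest to the comparator $\pi$. On $E_t$, (17) shows that $((q^\circ,\pi^*),g^t,f^t)$ is a scenario and that

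$$f^t(\pi^t)-f^t(\pi)\le g^t(\pi^t)-g^t(\pi^*)+b^t(\pi^t)+1/T.$$

Within each epoch, the episodes where $E_t$ holds form an initial run, so the logarithms in Prop. 3.4 telescope. The remaining episodes cost at most $1$ in expectation. With $\vartheta:=dS\log(2/\xi)+d\log(k+1)\ge\log|\Theta|$, we get

$$\mathbb E[R_T(\pi)]\le\frac{(dS+1)\vartheta}\eta+\frac{128\eta T\log(2T)}{\alpha^2\beta}+\frac{17\,\Xi}\alpha+4.$$

For the best $\eta$, the first two terms are $\tilde O(d^2S(dNS)^{3/2}\sqrt T)$. The third is $\tilde O(dL_0T+LN^3Sd^4)$. Substituting $d=NSA$ proves the theorem. ∎

## F Lower bounds: proof of Thm. 5.1

Parts (a) and (b) use combination locks, a standard construction in RL. Since the values are observed exactly, the adversary must supply the noise.

**Noise.** Let $Z^t$ be i.i.d. uniform on $[0,1]$. For a concave function $\varphi$ with values in $[0,1/2]$, put

$$F^t(\mu):=Z^t-Z^t(1-Z^t)\varphi(\mu).$$

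This function is convex, takes values in $[0,1]$, and has mean $1/2-\varphi(\mu)/6$.

Let $\nu_v$ be the law of the observed value when $\varphi(\mu)=v$. The map $s\mapsto s-vs(1-s)$ is a bijection of $[0,1]$ with derivative $1-v(1-2s)$. Hence

$$\mathrm{KL}(\nu_0\|\nu_v)\le\chi^2(\nu_0\|\nu_v)=\int_0^1v^2(1-2s)^2ds=v^2/3.\tag{18}$$

A lower bound on average over $(Z^t)$ implies the same bound for some fixed sequence of objectives.

The actions are $0$ and $1$. For a password $z\in\{0,1\}^{N-1}$, let $\chi_z(\pi):=\prod_{n<N}\pi_n(z_n|\mathrm{good})$. For each $\pi$, the average of $\chi_z(\pi)$ over $z$ is $2^{1-N}$.

**(a)** Let $\epsilon:=1/C$, so that $2^{1-N}\le\epsilon^2$ and $N\epsilon\le1/8$. The states are good and bad. The first state is good with probability $1-\epsilon$. The state after step $n$ is good with probability $1-\epsilon$ if the current pair is $(\mathrm{good},z_n)$, and with probability $\epsilon$ otherwise.

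Put $v_z(\pi):=\rho_N^{\pi,p}(\mathrm{good})$. Playing the password gives $v_z\ge1-N\epsilon\ge7/8$. For every policy, $v_z\le\chi_z+(N-1)\epsilon$. So the average of $v_z$ over $z$ is at most $1/8$, and that of $v_z^2$ is at most $2N^2\epsilon^2$.

Take $\varphi:=\eta\rho_N(\mathrm{good})$ with $\eta:=\min\{1/2,\ 1/(4N\epsilon\sqrt T)\}$. The objectives are affine, hence linear on $\mathcal M^p$. Compare each instance with the process in which all values are drawn from $\nu_0$. By (18), the chain rule, and the inequalities of Pinsker and Jensen, the average total variation distance is at most $\eta N\epsilon\sqrt{T/3}\le1/4$.

Thus, on average over $z$, we have $\mathbb E[\frac1T\sum_tv_z(\pi^t)]\le3/8$. The regret is at least $\eta T/12$.

**(b)** The states are good, bad and idle, and the last two are absorbing. The first state is good with probability $1/L$ and idle otherwise. From the good state at step $n$, action $z_n$ leads to good and the other action leads to bad.

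Take $\varphi:=\frac12\min\{1,L\rho_N(\mathrm{good})\}$. It equals $\chi_z(\pi)/2$ at $\mu^{\pi,p}$, and each $F^t$ is $L$-Lipschitz.

Consider the first $T':=\min\{T,\lfloor L/8\rfloor\}$ episodes. Forcing every observed trajectory to be idle changes the law of the history by at most $T'/L\le1/8$ in total variation. Then replacing the values by draws from $\nu_0$ costs an average KL divergence of at most $T'/(12L)$ by (18), and so at most another $1/8$ in average total variation.

The resulting process does not depend on $z$. On average over $z$ we therefore have $\mathbb E[\frac1{T'}\sum_{t\le T'}\chi_z(\pi^t)]\le3/8$, whereas the password achieves $\chi_z=1$. These episodes contribute regret at least $T'/20$, and later episodes contribute nonnegative expected regret.

Finally, the lower bound for prediction with two experts (Cesa-Bianchi and Lugosi, 2006), applied to linear losses on the first action, gives $\Omega(\sqrt T)$. The larger of the two bounds proves (b).

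**(c)** The first state is active with probability $1/L$ and idle otherwise, and idle is absorbing. From the active state, an unknown action $z\in\{0,1\}$ leads to good with probability $1/2+\gamma$, and the other action does so with probability $1/2-\gamma$. The remaining mass goes to idle. Take $\gamma:=\frac18\min\{1,\sqrt{L/T}\}$.

Let $F^t:=1-\min\{1,L\rho_2(\mathrm{good})\}$ for all $t$. This function does not depend on $z$, so revealing it gives no information. The KL divergence between the two possible laws of the history is at most $16\gamma^2T/L\le1/4$, so their total variation distance is at most $1/2$.

The regret against playing $z$ is $2\gamma\sum_t\pi_1^t(1-z\,|\,\mathrm{active})$. Its expectation, averaged over $z$, is at least $\gamma T/2=\min\{T,\sqrt{LT}\}/16$. ∎
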